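# On Information Projections to Closures of Exponential Families: Factorial Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— A probability measure with finite divergence from the reverse information closure of an exponential family on $\mathbb R^d$ has at least one and at most $(d-1)!$ generalized reverse information projections to that closure. For every $d\ge5$ there is an example with exactly $(d-3)!$ projections, all of them attained.**

***Index Terms*— Exponential family, Helly's theorem, information closure, log-convexity, reverse information projection.**

## I. Introduction

For a probability measure (PM) $P$ and a family $\mathcal S$ of PMs, let $D(P\|\mathcal S)=\inf_{Q\in\mathcal S}D(P\|Q)$, where $D$ is the information divergence in natural units. The reverse information closure of $\mathcal S$ is $cl_{rI}(\mathcal S)=\{P: D(P\|\mathcal S)=0\}$. When $D(P\|\mathcal S)$ is finite, a sequence $Q_m$ in $\mathcal S$ is *minimizing* if $D(P\|Q_m)\to D(P\|\mathcal S)$. Any limit in variation distance of a minimizing sequence will be called a *generalized rI-projection* of $P$ to $\mathcal S$. A member of $\mathcal S$ that attains the infimum is an *rI-projection*.

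Uniqueness of these projections rests on *log-convexity*. This means that, together with any two members that are not mutually singular and have densities $q,q'$, the family contains the PMs with densities proportional to $q^tq'^{\,1-t}$, $0<t<1$. Csiszár and Matúš [1] proved that in a log-convex family all minimizing sequences converge to the same PM. This covers exponential families, but the limit may lie only in their *rI*-closure. The same authors showed in [2] that the *rI*-closure of an exponential family on $\mathbb R^d$ is *rI*-closed and log-convex if $d\le2$, and that both properties can fail if $d=3$. They characterized the members of the closure in [3].

This correspondence asks how much of the uniqueness survives: *how many members of the closure can be nearest to a given PM?* In view of [2], it is not evident that minimizing sequences in the closure have limit points, nor that there are finitely many. The question does not seem to have been considered before. Multiple reverse projections are known for the relative $\alpha$-entropy with $\alpha>1$ [4], where they occur already on log-convex families.

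In Section II we construct, for each $d\ge5$, an example with $(d-3)!$ *rI*-projections. In Section III we prove that, whenever the divergence from the closure is finite, generalized *rI*-projections exist and number at most $(d-1)!$. The upper bound is attained for $d\le3$. For larger $d$ the maximum is determined up to the factor $(d-1)(d-2)$, and its exact value is left open.

The use of heavy-tailed curves in two parallel hyperplanes is borrowed from [2]. The upper bound applies Helly's theorem in the manner of the usual proof of the centerpoint theorem [5].

## II. The example

For a nonzero Borel measure $\mu$ on $\mathbb R^d$, put $\Lambda_\mu(\theta)=\ln\int e^{\langle\theta,x\rangle}\mu(dx)$. The set $dom(\Lambda_\mu)$ where this function is finite is always assumed nonempty. The *exponential family* $\mathcal E_\mu$ is formed by the PMs $Q_{\mu,\theta}$ with $\mu$-densities $e^{\langle\theta,x\rangle-\Lambda_\mu(\theta)}$, $\theta\in dom(\Lambda_\mu)$. We allow $\mu$ to be infinite. This gives no new families, since $\mu$ can be replaced by any $Q_{\mu,\theta}$.

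The function $\Lambda_\mu$ is convex, and continuous on closed segments in its domain. For $\theta,\theta'$ in the domain,
$$D(Q_{\mu,\theta}\|Q_{\mu,\theta'})=\Lambda_\mu(\theta')-\Lambda_\mu(\theta)-\int\langle\theta'-\theta,x\rangle\,Q_{\mu,\theta}(dx).\tag{1}$$
The integral, finite or $-\infty$, is the right derivative of $t\mapsto\Lambda_\mu(\theta+t(\theta'-\theta))$ at $0$, see [3, Lemmas 4 and 5].

*Theorem 1:* For every $\ell\ge2$ there exist an exponential family $\mathcal E$ on $\mathbb R^{\ell+3}$ and a PM $P$, with $D(P\|cl_{rI}(\mathcal E))$ finite, such that $P$ has exactly $\ell!$ *rI*-projections to $cl_{rI}(\mathcal E)$ and no other generalized ones.

The projections will be parametrized by the vertices of a permutohedron, and $P$ by its center. The first lemma, which builds on [2, Lemma 3], transfers the problem to a hyperplane.

*Lemma 1:* Let $H=\{x:\langle\tau,x\rangle=a\}$ be a hyperplane with $\mu(H)>0$ and $\langle\tau,x\rangle\le a$ $\mu$-a.e. Let $\mathcal F=\{Q(\cdot|H):Q\in\mathcal E_\mu\}$ and $P(H)=1$. Then $cl_{rI}(\mathcal F)\subseteq cl_{rI}(\mathcal E_\mu)$, and
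$$D(P\|\mathcal E_\mu)=D(P\|\mathcal F),\qquad D(P\|cl_{rI}(\mathcal E_\mu))=D(P\|cl_{rI}(\mathcal F)).$$
If the last quantity is finite, each minimizing sequence in $cl_{rI}(\mathcal E_\mu)$ is asymptotic in variation to one in $cl_{rI}(\mathcal F)$. Moreover, $P$ has the same *rI*-projections, and the same generalized ones, to both closures.

*Proof:* If $R(H)=1$ and $Q(H)>0$ then
$$D(R\|Q)=D(R\|Q(\cdot|H))-\ln Q(H).\tag{2}$$
The PMs $Q_{\mu,\theta+t\tau}$, $t\ge0$, have the same conditioning on $H$, and the mass they give to $H$ tends to $1$ as $t\to\infty$. Hence $D(R\|\mathcal E_\mu)=D(R\|\mathcal F)$, which gives the inclusion and the first equality.

If $Q\in cl_{rI}(\mathcal E_\mu)$ and $Q(H)>0$, then $Q(\cdot|H)\in cl_{rI}(\mathcal F)$, because the chain rule gives
$$D(Q\|Q')\ge Q(H)\,D(Q(\cdot|H)\|Q'(\cdot|H)),\qquad Q'\in\mathcal E_\mu .$$
Now (2) with $R=P$ yields the second equality. It also shows that a minimizer has $Q(H)=1$, and that for a minimizing sequence $Q_m(H)\to1$ and $Q_m(\cdot|H)$ is minimizing. The remaining assertions follow. $\square$

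Let $z,w$ be affine functions on $\mathbb R^n$ and $c>0$. Denote by $\rho(z,w,c)$ the image under $t\mapsto e^{ct}\nabla z+t\nabla w$ of the measure $\exp(e^{ct}z(0)+tw(0))\,t^{-2}dt$ on $t>1$. Its Laplace transform at $\theta$ is
$$\int_1^\infty\exp\big(e^{ct}z(\theta)+tw(\theta)\big)\,t^{-2}\,dt.\tag{3}$$

*Lemma 2:* The integral (3) is finite if and only if $z(\theta)<0$, or $z(\theta)=0$ and $w(\theta)\le0$. When $z(\theta)\le0$ and $w(\theta)<0$, the function $\langle\theta'-\theta,x\rangle e^{\langle\theta,x\rangle}$ fails to be $\rho(z,w,c)$-integrable if and only if
$$z(\theta)=0,\qquad w(\theta)>-c,\qquad z(\theta')\ne0.$$

*Proof:* The first assertion is immediate from (3). For the second, the integrand of (3) is multiplied by
$$e^{ct}\,[z(\theta')-z(\theta)]+t\,[w(\theta')-w(\theta)].$$
If $z(\theta)<0$, both resulting terms are integrable. If $z(\theta)=0$, the second is integrable since $w(\theta)<0$, and the first is integrable exactly when $z(\theta')=0$ or $c+w(\theta)\le0$. $\square$

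Let $n=\ell+2$, and write the points of $\mathbb R^n$ as $\theta=(y_1,\dots,y_\ell,s,h)$. Put $a_j=\ell^{\,\ell-j}$ for $1\le j\le\ell$, and $\varepsilon=1/(4\ell)$. For a permutation $\sigma=(\sigma_1,\dots,\sigma_\ell)$ of $\{1,\dots,\ell\}$ let
$$s_j(\sigma)=\sum_{r=j}^{\ell}\varepsilon^{r-j}\sigma_r,\qquad p_j(\sigma)=2\sigma_js_j(\sigma)-\sigma_j^2 .$$
Note that $|s_j(\sigma)-\sigma_j|<1/2$. Two points are attached to $\sigma$. The point $\theta_\sigma$ has $s=h=0$ and $y_{\sigma_j}=a_j$ for all $j$. The point $b_\sigma$ is any point with $h=1$, $s=s_1(\sigma)$ and
$$\sum_i y_i=\sum_i a_i-p_1(\sigma),\qquad y_{\sigma_{j-1}}=a_{j-1}-p_j(\sigma)\quad(2\le j\le\ell-1).$$
Let $\Pi$ be the convex hull of the points $\theta_\sigma$, and $K$ the convex hull of all $\theta_\sigma$ and $b_\sigma$.

A *word* is a sequence $v=(v_1,\dots,v_j)$ of distinct elements of $\{1,\dots,\ell\}$ with $1\le j\le\ell-1$. In formulas involving $v$, the letter $j$ denotes its length. Deleting the last letter gives $v^-$, which may be empty. A permutation *extends* each of its initial segments, including the empty one. Put $g_v=\sum_i(y_i-a_i)$ if $j=1$, and $g_v=y_{v_{j-1}}-a_{j-1}$ otherwise. With a constant $M$, define the affine functions
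$$f_v=g_v+2v_j\,\varepsilon^{1-j}\Big(s-h\sum_{r<j}\varepsilon^{r-1}v_r\Big)-v_j^2\,h,$$
$$z_v=\sum_{r=1}^jM^{-r}f_{(v_1,\dots,v_r)},\qquad w_v=a_j-y_{v_j}-Mh .$$

*Lemma 3:* If $M$ is large enough, the following hold for all $v$ and $\sigma$.

(i) $z_v(\theta_\sigma)\le0$, with equality if and only if $\sigma$ extends $v^-$.

(ii) $z_v(b_\sigma)\le0$, with equality if and only if $\sigma$ extends $v$.

(iii) If $\sigma$ extends $v$ then $w_v(\theta_\sigma)=0$ and $w_v(b_\sigma)\le0$.

*Proof:* Only finitely many points are involved. For large $M$, the sign of $z_v$ at each of them is therefore that of its first nonzero term. If $\sigma$ extends $v^-$ then $f_v(\theta_\sigma)=0$ and
$$f_v(b_\sigma)=-p_j(\sigma)+2v_js_j(\sigma)-v_j^2=(s_j(\sigma)-\sigma_j)^2-(s_j(\sigma)-v_j)^2 .$$
This is zero if $v_j=\sigma_j$ and negative otherwise. Applying these facts to the initial segments of $v$ proves (ii), and the equality in (i) when $\sigma$ extends $v^-$.

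Suppose $\sigma$ first differs from $v$ at a position $r<j$. Then the first $r$ terms of $z_v(\theta_\sigma)$ vanish. The next has the sign of $y_{v_r}(\theta_\sigma)-a_r$, which is negative because $v_r\notin\{\sigma_1,\dots,\sigma_r\}$. This completes (i). Finally, (iii) holds for large $M$ because $h(\theta_\sigma)=0$ and $h(b_\sigma)=1$. $\square$

Fix such an $M$, and a constant $C$ exceeding all $y$-coordinates of the points of $K$. Write $K=\{\theta: z(\theta)\le0\text{ for all }z\in\mathcal Z\}$ with a finite set $\mathcal Z$ of affine functions. Let $\gamma$ be the standard Gaussian PM on $\mathbb R^n$, and
$$\nu=\gamma+\sum_v\rho(z_v,\;y_{v_j}-C,\;C-a_{j+1}),\qquad \nu'=\sum_v\rho(z_v,w_v,1)+\sum_{z\in\mathcal Z}\rho(z,0,1).$$
By Lemma 3, every $z_v$ is nonpositive on $K$. Lemma 2 then shows that $K\subseteq dom(\Lambda_\nu)$, and that $dom(\Lambda_{\nu'})$ equals
$$\Xi=\{\theta\in K:\ w_v(\theta)\le0\text{ for all }v\text{ with }z_v(\theta)=0\}.$$

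The family of Theorem 1 is based on the measure $\mu=\nu\times\delta_1+\nu'\times\delta_0$ on $\mathbb R^{\ell+3}$, for which $dom(\Lambda_\mu)=\Xi\times\mathbb R$. Lemma 1 applies to $H=\mathbb R^n\times\{1\}$. Identifying $H$ with $\mathbb R^n$, we have
$$\mathcal F=\{Q_{\nu,\theta}:\theta\in\Xi\}.$$

Call a word $v$ *active* at $\theta\in K$ if $z_v(\theta)=0$ and $y_{v_j}(\theta)>a_{j+1}$. By (1) and Lemma 2, for $\theta,\theta'\in K$,
$$D(Q_{\nu,\theta}\|Q_{\nu,\theta'})<\infty\iff z_v(\theta')=0\text{ for every }v\text{ active at }\theta.\tag{4}$$

*Proposition 1:* For $\theta\in\Pi$, the PM $Q_{\nu,\theta}$ belongs to $cl_{rI}(\mathcal F)$ if and only if $\theta$ is one of the points $\theta_\sigma$.

*Proof:* Let $\theta(t)=\theta_\sigma+t(b_\sigma-\theta_\sigma)$, $0<t\le1$. By Lemma 3, $z_v(\theta(t))=0$ exactly when $\sigma$ extends $v$, and then $w_v(\theta(t))\le0$. Thus $\theta(t)\in\Xi$.

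If $v$ is active at $\theta_\sigma$, then $\sigma$ extends $v^-$ and $y_{v_j}(\theta_\sigma)>a_{j+1}$, which forces $\sigma$ to extend $v$. By (4), $D(Q_{\nu,\theta_\sigma}\|Q_{\nu,\theta(t)})$ is finite. It tends to zero with $t$, by (1) and continuity of $\Lambda_\nu$ on segments. Hence $Q_{\nu,\theta_\sigma}\in cl_{rI}(\mathcal F)$.

Next, let $R$ be any member of $cl_{rI}(\mathcal F)$, and take $\theta_m\in\Xi$ with $D(R\|Q_{\nu,\theta_m})$ finite and tending to zero. By compactness of $K$ and Pinsker's inequality, along a subsequence $\theta_m$ converges to some $\theta\in K$ and the densities converge $\nu$-a.e. to that of $R$. It follows that
$$R=Q_{\nu,\theta},\qquad\theta\in K.\tag{5}$$
This $\theta$ is determined by $R$, since $\nu\ge\gamma$. If $v$ is active at $\theta$, then $z_v(\theta_m)=0$ by (4), and hence $w_v(\theta_m)\le0$. In the limit,
$$w_v(\theta)\le0\quad\text{for every }v\text{ active at }\theta.\tag{6}$$

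It remains to show that (6) fails if $\theta\in\Pi$ differs from all $\theta_\sigma$. Let $v'$ be a longest word, or else the empty sequence, such that $\theta$ is a convex combination of points $\theta_\sigma$ with $\sigma$ extending $v'$. Its length $j-1$ is at most $\ell-2$. The coordinates $y_i(\theta)$ with $i$ not in $v'$ sum to $a_j+\dots+a_\ell>\ell a_{j+1}$. One of them therefore exceeds $a_{j+1}$, and for its index $i$ the word $v=(v',i)$ is active at $\theta$.

For $\sigma$ extending $v'$ we have $y_i(\theta_\sigma)\le a_j$, with equality only if $\sigma$ extends $v$. Maximality of $v'$ thus gives $y_i(\theta)<a_j$, that is, $w_v(\theta)>0$. $\square$

*Proof of Theorem 1:* Let $\bar\theta$ be the average of the points $\theta_\sigma$, and $P=Q_{\nu,\bar\theta}$. By Lemma 1 it suffices to project $P$ to $cl_{rI}(\mathcal F)$.

The words active at $\bar\theta$ are exactly those of length one. By Lemma 3, their functions $z_v$ vanish simultaneously at $\theta\in K$ if and only if $\theta\in\Pi$. So (4), (5) and Proposition 1 show that the members $R$ of $cl_{rI}(\mathcal F)$ with $D(P\|R)$ finite are exactly the $\ell!$ distinct PMs $Q_{\nu,\theta_\sigma}$.

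On $\Pi$ we have $s=h=0$, hence $f_v=g_v$. Consequently, permuting the $y$-coordinates of a point of $\Pi$ merely permutes the integrals (3) that occur in the Laplace transform of $\nu$, and leaves the Gaussian term unchanged. The function $t\mapsto\Lambda_\nu(\bar\theta+t(\theta_\sigma-\bar\theta))$ on $[0,1]$ is therefore the same for all $\sigma$. By (1), so is $D(P\|Q_{\nu,\theta_\sigma})$. $\square$

*Remark 1:* In this example $\Xi$ misses $\Pi$, so $D(P\|\mathcal E)$ is infinite. One more dimension gives $\ell!$ projections with $D(P\|\mathcal E)$ finite.

Add a coordinate $r$. Replace each of the affine functions $f=z_v,\ w_v,\ y_i-C$ by the linear function equal to $rf(\theta)$ at $(r\theta,r)$. Replace $K$ by the pyramid $\{(r\theta,r):\theta\in K,\ 0\le r\le1\}$, and $\gamma$ by the multiple of a Gaussian PM whose Laplace transform at $(\theta,r)$ is $\exp(\|\theta\|^2/2+\kappa(r-1)^2)$, $\kappa>0$. Then $\Xi$ becomes the pyramid over the former $\Xi$, including the apex $0$, and $\Lambda_\nu$ is unchanged at $r=1$.

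Let $P$ have parameter $(\bar\theta,1)$. By Lemma 2, the parameters in the new $K$ that give finite divergence from $P$ form the pyramid over $\Pi$. As this contains the apex, $D(P\|\mathcal E)$ is finite.

For $0<r<1$ and $\theta\in\Pi$, Lemma 2 shows that $v$ imposes the constraint in (4) at $(r\theta,r)$ as soon as $z_v(\theta)=0$ and $y_{v_j}(\theta)\ge a_{j+1}$. Hence (6) fails at all these points: use the word found above if $\theta$ is not one of the $\theta_\sigma$, and $v=(\sigma_2)$ if $\theta=\theta_\sigma$. Only the apex and the points $(\theta_\sigma,1)$ remain. By (1), the divergences at the latter are as before, while the divergence at the apex tends to infinity with $\kappa$. For large $\kappa$ there are thus exactly $\ell!$ projections.

## III. The upper bound

In this section we show that the closure retains a weak form of log-convexity: among sufficiently many of its members, some nontrivial log-convex combination stays in it. For an affine subspace $B$, the parallel linear subspace is denoted by $lin(B)$. We write $Q_\theta$ for $Q_{\mu,\theta}$.

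Helly's theorem [6, Theorem 21.6] states that finitely many convex subsets of a $k$-dimensional affine space have a common point if any $k+1$ or fewer of them do. The next lemma is essentially contained in [3, Theorems 2 and 3]. A direct proof of the form needed here is short.

*Lemma 4:* Let $B\subseteq\mathbb R^d$ be an affine subspace, and let $Q_{\vartheta_m}\to R$ in variation, where $\vartheta_m\in B\cap dom(\Lambda_\mu)$.

(i) $R$ has a $\mu$-density $1_X(x)e^{\langle\theta,x\rangle-c}$ with $X$ a Borel set, $\theta\in B$ and $c\in\mathbb R$.

(ii) For any such representation and $\vartheta\in dom(\Lambda_\mu)$, the divergence $D(R\|Q_\vartheta)$ is finite if and only if $\langle\theta-\vartheta,\cdot\rangle$ is $R$-integrable.

(iii) If all $D(R\|Q_{\vartheta_m})$ are finite, their infimum is zero.

*Proof:* Pass to a subsequence along which the densities converge $\mu$-a.e., and let $X$ be the set where they have a positive finite limit. The restrictions to $X$ of the functions $\langle\theta,x\rangle-c$, with $\theta\in B$ and $c\in\mathbb R$, form a finite-dimensional affine space. This space is closed under pointwise limits, which gives (i).

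Assertion (ii) holds because $\ln(dR/dQ_\vartheta)$ equals $\langle\theta-\vartheta,x\rangle$ plus a constant, $R$-a.e.

In (iii), the affine functions $\ln(dR/dQ_{\vartheta_m})$ on $X$ are $R$-integrable and tend to zero pointwise along the subsequence. On the finite-dimensional space of $R$-integrable affine functions on $X$, integration is continuous with respect to pointwise convergence. Hence the divergences tend to zero along the subsequence. $\square$

*Proposition 2:* Let $\mathcal F=\{Q_\vartheta:\vartheta\in\Xi\}$, where $\Xi\subseteq dom(\Lambda_\mu)$ is convex and of dimension at most $n$. Let $N=n!+1$, and let $R_1,\dots,R_N\in cl_{rI}(\mathcal F)$ have $\mu$-densities $q_i$ that are simultaneously positive on a set of positive $\mu$-measure. Then there are weights
$$0\le\lambda_i\le1-\frac1{2N},\qquad\sum_i\lambda_i=1,$$
such that the PM $R$ with density proportional to $\prod_{i:\lambda_i>0}q_i^{\lambda_i}$ belongs to $cl_{rI}(\mathcal F)$.

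*Proof:* For each $i$ take $\vartheta_{i,m}\in\Xi$ with $D(R_i\|Q_{\vartheta_{i,m}})$ finite and tending to zero, and let $B_i$ be the affine hull of this sequence. By Pinsker's inequality and Lemma 4, $q_i=1_{X_i}e^{\langle\theta_i,x\rangle-c_i}$ with $\theta_i\in B_i$, and
$$\int_{X_i}|\langle u,x\rangle|\,e^{\langle\theta_i,x\rangle}\mu(dx)<\infty,\qquad u\in lin(B_i).\tag{7}$$

For nonempty $J\subseteq\{1,\dots,N\}$, let $B_J$ be the affine hull of $\bigcup_{i\in J}B_i$. The whole index set satisfies $|J|>(\dim B_J)!$. Among the sets with this property choose one, $I$, for which $p=\dim B_I$ is smallest. Then $|I|\ge2$. Let $k\le p$ be the dimension of the affine hull of $\{\theta_i:i\in I\}$.

*Choice of the weights:* For weights with support $I'\subseteq I$, put
$$\theta=\sum_i\lambda_i\theta_i,\qquad L=\operatorname{span}\{\theta_i-\theta_{i'}:i,i'\in I'\},\qquad J(x)=\{i\in I':\langle\theta_i-\theta,x\rangle\ge0\}.$$
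We find weights, bounded as required, such that
$$lin(B_I)=L+\sum_{i\in J(x)}lin(B_i)\qquad\text{for every }x\in\mathbb R^d.\tag{8}$$
If $k=p$, equal weights on $I$ will do, since then $L=lin(B_I)$.

Suppose $k<p$. Call $J\subseteq I$ *small* if $|J|\le1$ or $B_J\ne B_I$. By minimality of $p$, a small set has at most $(p-1)!$ elements. As $(k+1)(p-1)!\le p!<|I|$, no $k+1$ small sets cover $I$. Thus any $k+1$ of the sets
$$\operatorname{conv}\{\theta_i:i\in I\setminus J\},\qquad J\text{ small},$$
contain a common point $\theta_i$. By Helly's theorem, all of them contain a common point $\theta$.

Let $I'$ consist of the indices that receive positive weight in some representation of $\theta$ as a convex combination of the $\theta_i$, $i\in I$. Averaging gives a representation whose support is exactly $I'$. Since singletons are small, for each $i\in I$ there is also a representation that omits $i$. The average of these $|I|$ representations has all weights at most $1-1/N$. Let $\lambda$ be the mean of the two averages. It has support $I'$ and obeys the required bound.

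If $J(x)$ were small, $\theta$ would be a convex combination of points $\theta_i$ with $i\in I'\setminus J(x)$. This is impossible, because all of them satisfy $\langle\theta_i-\theta,x\rangle<0$. Hence $B_{J(x)}=B_I$, which implies (8).

*Integrability:* The density of $R$ is proportional to $1_Xe^{\langle\theta,x\rangle}$, where $X=\bigcap_{i\in I'}X_i$. We claim that $\langle u,\cdot\rangle$ is $R$-integrable for each $u\in lin(B_I)$.

If $u\in L$, then for small $t>0$ the points $\theta\pm tu$ lie in the convex hull of $\{\theta_i:i\in I'\}$. Hence
$$t\,|\langle u,x\rangle|\,e^{\langle\theta,x\rangle}\le e^{\langle\theta+tu,x\rangle}+e^{\langle\theta-tu,x\rangle}\le2\sum_{i\in I'}e^{\langle\theta_i,x\rangle},$$
and the right-hand side is $\mu$-integrable on $X$.

For general $u$, partition $X$ into finitely many Borel sets according to the value $J$ of $J(x)$. On each nonempty part, use (8) to write $u=u_0+\sum_{i\in J}u_i$ with $u_0\in L$ and $u_i\in lin(B_i)$. The term $u_0$ has just been treated. On this part $e^{\langle\theta,x\rangle}\le e^{\langle\theta_i,x\rangle}$ for $i\in J$, so (7) applies to the other terms. The claim follows.

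*Approximation:* The points $\vartheta_m=\sum_i\lambda_i\vartheta_{i,m}$ belong to $\Xi\cap B_I$. By the claim and Lemma 4(ii), all $D(R\|Q_{\vartheta_m})$ are finite.

Let $q_{i,m}$ be the density of $Q_{\vartheta_{i,m}}$. Since $q_{i,m}\to q_i$ in $L^1(\mu)$, we have $q_{i,m}^{\lambda_i}\to q_i^{\lambda_i}$ in $L^{1/\lambda_i}(\mu)$ for $i\in I'$. By Hölder's inequality, the products over $i\in I'$ converge in $L^1(\mu)$. Normalizing them shows that $Q_{\vartheta_m}\to R$ in variation. Lemma 4(iii) now gives $R\in cl_{rI}(\mathcal F)$. $\square$

*Theorem 2:* Let $\mathcal S$ be the *rI*-closure of either

(i) a family $\{Q_\vartheta:\vartheta\in\Xi\}$ with $\Xi\subseteq dom(\Lambda_\mu)$ convex and of dimension at most $n$, or

(ii) an exponential family $\mathcal E_\mu$ on $\mathbb R^d$, in which case put $n=d-1$.

If $D(P\|\mathcal S)$ is finite, then every minimizing sequence in $\mathcal S$ has a subsequence that converges in variation, and $P$ has at most $n!$ generalized *rI*-projections to $\mathcal S$.

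*Proof:* (i) Let $\delta=D(P\|\mathcal S)$, $\eta>0$ and $N=n!+1$. Suppose $R_1,\dots,R_N\in\mathcal S$ satisfy $D(P\|R_i)\le\delta+\eta$. All of them dominate $P$, so Proposition 2 provides weights $\lambda_i$ and a PM $R\in\mathcal S$. With $Z=\int\prod_{i:\lambda_i>0}q_i^{\lambda_i}d\mu$,
$$\delta\le D(P\|R)=\sum_i\lambda_iD(P\|R_i)+\ln Z\le\delta+\eta+\ln Z .$$
Let $\lambda_i\ge\lambda_j$ be the two largest weights. The bound on $\lambda_i$ gives $2\lambda_j\ge N^{-2}$, and Hölder's inequality gives
$$e^{-\eta}\le Z\le\Big(\int\sqrt{q_iq_j}\,d\mu\Big)^{2\lambda_j}.$$
Thus $\int\sqrt{q_iq_j}\,d\mu\ge e^{-N^2\eta}$, and by the Cauchy–Schwarz inequality
$$\int|q_i-q_j|\,d\mu\le2\sqrt{1-e^{-2N^2\eta}}\le3N\sqrt\eta .$$

So among any $N$ members of $\mathcal S$ with divergence at most $\delta+\eta$, two are within variation distance $3N\sqrt\eta$. Since $\eta$ is arbitrary, a minimizing sequence has no infinite subsequence with mutual distances bounded away from zero. It is therefore totally bounded, and has a convergent subsequence by completeness. The same estimate, applied to late terms of $N$ convergent minimizing sequences, shows that their limits cannot all be distinct.

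(ii) Note that $P\ll\mu$. Suppose first that $P$ is concentrated on a hyperplane $H$ as in Lemma 1, and let $\nu$ be the restriction of $\mu$ to $H$. The PM $Q_{\nu,\vartheta}$ does not change when a multiple of $\tau$ is added to $\vartheta$. The family $\mathcal F$ of that lemma is thus parametrized by the orthogonal projection of $dom(\Lambda_\mu)$ to $\tau^\perp$, a convex set of dimension at most $d-1$. The assertion follows from (i) and Lemma 1.

Suppose next that there is no such hyperplane. We show that every $R\in\mathcal S$ dominating $P$ lies in $\mathcal E_\mu$. Take $\vartheta_m$ such that the densities of $Q_{\vartheta_m}$ converge $\mu$-a.e. to that of $R$.

If $\|\vartheta_m\|\to\infty$, we may assume $\vartheta_m/\|\vartheta_m\|\to\tau$. Divide the logarithms of the densities by $\|\vartheta_m\|$. Evaluation at one point where the densities have a positive finite limit shows that $\Lambda_\mu(\vartheta_m)/\|\vartheta_m\|$ has a finite limit $a$. Then $\langle\tau,x\rangle\le a$ holds $\mu$-a.e., with equality $R$-a.e. and hence $P$-a.e. This contradicts the assumption. Therefore a subsequence of $\vartheta_m$ converges to some $\vartheta$, and the density of $R$ is proportional to $e^{\langle\vartheta,x\rangle}$.

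Minimization over $\mathcal S$ thus reduces to minimization over the log-convex family $\mathcal E_\mu$. There the argument of (i) applies with $N=2$ and equal weights. $\square$

*Remark 2:* The bound $(d-1)!$ is trivially attained for $d\le2$. For $d=3$ it is attained by the family of [2]. With $\mu$ and $\nu$ as defined there, let $R_\beta=Q_{\nu,(0,1-\beta,0)}$, $\beta>0$. This PM is the image of the density $\beta t^{-\beta-1}$, $t>1$, under $t\mapsto(t^3,\ln t,1)$. By [2, Proposition 1], it belongs to $cl_{rI}(\mathcal E_\mu)$ if and only if $\beta\notin(2,3]$.

Take $P=R_\alpha$ with $\alpha=1/\ln(3/2)\in(2,3)$. The first coordinate is not $P$-integrable, so by Lemma 1 and [2, Remark 2] only the PMs $R_\beta$ need be considered. The function
$$D(R_\alpha\|R_\beta)=\ln(\alpha/\beta)+\beta/\alpha-1$$
is strictly convex in $\beta$ and has equal values at $2$ and $3$. Hence $R_2$ and $R_3$ are both generalized *rI*-projections of $P$, although only $R_2$ belongs to the closure.

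*Remark 3:* Nonuniqueness cannot occur for $\mathcal E_\mu$ when $dom(\Lambda_\mu)$ is open. In that case each member of the closure has finite divergence from a PM with exponential moments, and so has a mean. A log-convex combination of two members then has a mean as well. It is a variation limit of members of $\mathcal E_\mu$, as in the proof of Proposition 2, and belongs to the closure by Lemma 4. The closure is therefore log-convex, and [1] applies.

## References

[1] I. Csiszár and F. Matúš, "Information projections revisited," *IEEE Trans. Inform. Theory*, vol. 49, pp. 1474–1490, June 2003.

[2] ——, "On information closures of exponential families: A counterexample," *IEEE Trans. Inform. Theory*, vol. 50, pp. 922–924, May 2004.

[3] ——, "Closures of exponential families," *Ann. Probab.*, vol. 33, pp. 582–600, 2005.

[4] M. Ashok Kumar and R. Sundaresan, "Minimization problems based on relative $\alpha$-entropy II: Reverse projection," *IEEE Trans. Inform. Theory*, vol. 61, pp. 5081–5095, 2015.

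[5] R. Rado, "A theorem on general measure," *J. London Math. Soc.*, vol. 21, pp. 291–300, 1946.

[6] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.
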